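# How Promptly Can Ratio Consensus Be Stopped? Detection Lag versus Packet Size in the Presence of Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min consensus lets agents running ratio consensus detect that their ratios agree. With diameter bound $D$ and delay bound $\bar\tau$, the usual implementation may detect this about $2D(1+\bar\tau)$ iterations late. This article studies how far the lag can be reduced by deterministic rules that leave the iteration unchanged and append $B$ bits to each time-stamped packet. Suppose that the stopping threshold must be resolved to $w$ bits, and put $\beta=B(1+\bar\tau)$. For anonymous agents that broadcast their bits, the optimal lag is

$$(1+\bar\tau)\Big(D+\Theta\big(\sqrt{Dw/\beta}+D/\beta\big)\pm O(1)\Big),$$

apart from a factor $\log w$ on the term $D/\beta$ in the upper bound. The upper bound needs $\beta\ge\max\{25w/D,\,40\log_2w\}$. The lower bound needs $\bar\tau\ge1$, $D\ge11$, $w\ge4\log_2(4D)$ and a tolerance between $2^{-w/2}$ and $1/2$, and it uses large directed networks with very small weights. Its square-root term holds even if the agents have identifiers and know the graph and the weights.

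## I. INTRODUCTION

Ratio consensus computes an average over a directed network and tolerates bounded time-varying delays [2]. Its convergence is asymptotic, so agents that must act on the average need a rule for stopping. Every iteration between reaching agreement and detecting it postpones that action. This article asks how short that interval can be made.

Stopping by max-min consensus was introduced in [3] and carried over to ratio consensus in [4]. Delays were treated in [5] for linear consensus, and by Prakash, Talukdar, Attree, Patel and Salapaka [1] for ratio consensus. Later work covers switching topologies [6], asynchronous operation [7] and quantized communication [8]. A different rule, based on local disagreement, appears in [9]. The algorithm of [1] samples the ratios every $(D+1)(1+\bar\tau)$ iterations and learns their extremes one period later. Agreement reached just after a sample therefore goes unnoticed for nearly two periods. Overlapping several tests shortens the wait but lengthens the packets. We know of no earlier lower bound for this trade-off beyond the time needed to cross the network.

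We show that the factor two can be removed asymptotically without longer packets. Measured in units of $1+\bar\tau$ iterations, overlapping ordinary max-min tests leaves an excess over $D$ of order $Dw/\beta$. Sending the extremes digit by digit reduces this to its square root, plus a term of order $D\log w/\beta$.

The main results are two lower bounds, which show that both terms are necessary except for the factor $\log w$. They concern actual trajectories of ratio consensus, and they allow the agents to read the consensus variables with infinite precision. The key construction uses a single one-step delay to decide whether a disagreement survives, while hiding that decision from the consensus traffic.

Sections II and III set up the model. Section IV gives the algorithm and Section V proves the lower bounds. Section VI works out an example, and Section VII concludes.

## II. DEFINITIONS

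Fix integers $D,B,w\ge1$ and $\bar\tau\ge0$, and a tolerance $\rho$. Write

$$T=1+\bar\tau,\qquad \beta=BT,\qquad \epsilon=2^{-w}<\rho.$$

*Definition 1:* (Network) A network consists of a strongly connected directed graph of diameter at most $D$, initial values $x_i(0)\in[0,1]$, and a column stochastic matrix $P=[p_{ij}]$ with positive diagonal. For $i\ne j$, $p_{ij}>0$ exactly when $j\to i$ is a link. The average of the initial values is denoted by $\mu$.

*Definition 2:* (Run and Round) At each time $k\ge0$, one packet is sent on each link $j\to i$. It arrives at time $k+1+\tau_{ij}(k)$, where $\tau_{ij}(k)\in\{0,\dots,\bar\tau\}$. A run is a network together with a choice of delays. Round $t$ consists of the times $tT,\dots,tT+T-1$.

*Definition 3:* (Monitor) A monitor is a deterministic rule by which each node, at each time, appends a $B$-bit word to its outgoing packets and decides whether to raise a flag. The rule may use the fixed parameters and the node's *history*. The history comprises the clock, the node's initial value, the weights of its links, and the packets it has received, with their exact contents, sending and arrival times, and local in-link numbers.

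A monitor is *anonymous* if the same rule is used at every node of every network and each node appends the same word to all its outgoing packets. It is *informed* if the rule may be tailored to the node, the graph and $P$, and may use different words on different links.

*Remark 1:* Raising a flag does not interrupt the iteration. Rules that halt all nodes simultaneously, as in [1], are included by letting the iteration continue fictitiously. The monitor of Section IV raises all flags at once, so it can be used to halt.

## III. RATIO CONSENSUS AND DETECTION LAG

The packet sent on $j\to i$ at time $l$ contains $p_{ij}x_j(l)$ and $p_{ij}y_j(l)$. The numerator states obey

$$x_i(k+1)=p_{ii}x_i(k)+\sum_{j\to i}\ \sum_{l:\ l+\tau_{ij}(l)=k}p_{ij}x_j(l).\tag{1}$$

The denominator states obey the same recursion with $y_i(0)=1$. Let $\gamma_i(k)=x_i(k)/y_i(k)$. As in [1], let $M(k)$ and $m(k)$ be the maximum and minimum of $\gamma_i(l)$ over all nodes $i$ and all times $\max\{0,k-\bar\tau\}\le l\le k$.

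*Lemma 3.1:* (cf. [1, Lemma 4.1]) The intervals $[m(k),M(k)]$ are nested decreasing and contain $\mu$.

*Proof:* By (1), each $\gamma_i(k+1)$ is a convex combination of ratios from the window ending at $k$. This gives nesting. The totals of $x$ and of $y$ over nodes and packets in transit are conserved, and every packet in transit at time $k$ was sent within that window. Hence $\mu$ is also such a convex combination. ∎

*Definition 4:* (Soundness and Lag) A monitor is *sound* if a flag raised at time $k$ implies $|\gamma_j(k)-\mu|\le\rho$ for all $j$. It is *strongly sound* if such a flag implies $M(k)-m(k)\le\rho$. Put

$$k^*=\min\{k:\ M(k)-m(k)\le\rho-\epsilon\}.$$

The monitor has *lag* at most $L$ if, in every run, every node raises its flag by time $k^*+L$.

By Lemma 3.1, a strongly sound monitor is sound.

## IV. DISTRIBUTED TERMINATION WITH SMALL LAG

### A. Digit-wise Maximum Protocol

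Spreading a maximum through its prefixes was used in [10] for leader election on undirected graphs. The following variant works on directed graphs, and $D$ enters its running time with coefficient one.

Each node has an input of $s$ digits, each of $b$ bits, and a register of the same length, initially zero. In each synchronous step, a node computes the largest number $\zeta$ among its input and the registers of its in-neighbors. If $\zeta$ exceeds its register, the node copies the most significant digit in which they differ and sets all later digits to zero. It broadcasts the position and value of that digit, or "no change". This takes $b+\lceil\log_2(s+1)\rceil$ bits and lets its out-neighbors track its register.

*Lemma 4.1:* After $D+s$ steps, every register equals the largest input $h$.

*Proof:* Registers never decrease and never exceed $h$, so a prefix that agrees with $h$ continues to agree. We claim that a node at distance $d$ from a holder of $h$ has $p$ correct leading digits after step $d+p$. This is trivial for $p=0$.

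For $p\ge1$, use induction on $d+p$. Before that step, the node has $p-1$ correct digits. Its predecessor on a shortest path, or its own input if $d=0$, has $p$ correct digits, and hence so does $\zeta$. If the node's digit $p$ is wrong, it is therefore the digit that is copied. ∎

### B. Termination Algorithm

Given positive integers $s$ and $g$, put

$$b=\Big\lceil\frac{w+2}{s}\Big\rceil,\quad c=2\big(b+\lceil\log_2(s+1)\rceil\big),\quad a=\Big\lceil\frac cB\Big\rceil,\quad T'=T+a-1.$$

Divide time into frames of length $T'$. A frame contains $\lceil T/a\rceil$ disjoint blocks of $a$ consecutive packets. Each block holds $\lfloor aB/c\rfloor\ge aB/(2c)$ *lanes* of $c$ bits, so there are $Q\ge\beta/(2c)$ lanes in all.

A block begun at time $k$ has arrived by time $k+a-1+T=k+T'$. Each lane thus simulates a synchronous network with one step per frame, and has room for two copies of the digit-wise protocol.

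> **Algorithm 1:** Overlapping digit-wise tests. For $j=0,1,\dots$, each node proceeds as follows.
>
> 1. At time $jgT'$, take the largest and smallest of its own ratios in the current window. Round the former up and the latter down to multiples of $\epsilon/2$.
> 2. In the $D+s$ frames that follow, use lane $j\bmod Q$ to compute the global maximum $\hat M$ and minimum $\hat m$ of these $(w+2)$-bit numbers. The minimum is obtained from the maximum of the complements.
> 3. At time $(jg+D+s)T'$, raise the flag if $\hat M-\hat m\le\rho$.

*Theorem 4.1:* Suppose that $w\ge4$ and

$$\beta\ge\max\{25w/D,\ 40\log_2w\}.\tag{2}$$

Let $g=\lceil\max\{5\sqrt{Dw/\beta},\ 40D(\log_2w)/\beta\}\rceil$ and $s=\min\{g,w+2\}$. Then Algorithm 1 is an anonymous, strongly sound monitor with lag at most $T(D+3g)$.

*Proof:* First let $s$ and $g$ be arbitrary with $Qg\ge D+s$. Tests that share a lane then do not overlap. By Lemma 4.1, the test begun at time $k$ yields

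$$M(k)-m(k)\le\hat M-\hat m\le M(k)-m(k)+\epsilon.$$

Lemma 3.1 gives strong soundness and shows that the first test begun at or after $k^*$ succeeds. The lag is therefore at most

$$(D+s+g)T'.\tag{3}$$

For the stated parameters, (2) gives $s\le g\le D$, and

$$c\le 3w/g+5\log_2w\le\beta g/(4D).$$

Hence $Qg\ge2D\ge D+s$. Also $T'\le T+c/B\le T(1+g/(4D))$, so (3) is at most $T(D+3g)$. ∎

## V. LOWER BOUNDS ON THE LAG

Throughout this section assume

$$\bar\tau\ge1,\qquad D\ge11,\qquad w\ge4\log_2(4D),\qquad 2^{-w/2}\le\rho\le\tfrac12.\tag{4}$$

Put $n=D-1$, $H=\lfloor n/10\rfloor$, $K=2^{\lfloor w/4\rfloor+1}$ and $\nu=\rho/2$. Note that $K>2^{w/4}>2H$.

Each construction uses positive integers $q$ and $g$ with $qg\le H$. The *height* of *class* $i\in\{1,\dots,q\}$ and *rank* $r\in\{1,\dots,K\}$ is

$$h_{i,r}=\rho+5\epsilon\big((q-i)K+r\big).$$

Earlier classes are higher, and heights increase with rank within a class. By (4), $5\epsilon HK\le\rho/4$. Thus every height $h$ lies in $[\rho+5\epsilon,\,5\rho/4]$, and

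$$\lambda(h):=h-\rho-2\epsilon\in(0,\rho/4).$$

### A. Latches

The networks consist of *slow nodes* and *latches*. A latch of value $h$ is a pair of two-cycles $u\leftrightarrow v$ and $u'\leftrightarrow v'$. The nodes $u,u'$ start at $h$, and $v,v'$ start at $\nu$. All four have a link to one slow node, the *reader*, and a link from one slow node, the *supplier*. Slow nodes start at $\nu$ unless stated otherwise, and suppliers always do.

The weights depend on two small numbers $\theta,\eta>0$. Links in the two-cycles have weight $1-2\eta$, links leaving a supplier have weight $\theta$, and all other links have weight $\eta$. Each node keeps the remainder.

Every link into a slow node has constant delay $\bar\tau$. Consequently:

**(P)** The history of a slow node through round $t$ is determined by its initial data and by what its in-neighbors transmit through round $t-1$.

Links into a latch have delay zero, as do the links inside it, except for the following packets, which have delay one.

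* At the *setting time* of the latch: the packet $u\to v$, together with $v\to u$ if the *bit* of the latch is 1, or with $v'\to u'$ if its bit is 0.
* At its *reset time*, if it has one: the packets $u\to v$ and $u'\to v'$. A reset occurs at least two steps after the setting time.

A latch is *closed* from two steps after being set with bit 0, or from two steps after being reset, whichever comes first.

*Lemma 5.1:* Fix finitely many such graphs with initial values, and a finite time horizon. There are $\theta,\eta>0$ for which the following hold up to the horizon.

1. For fixed setting and reset times, the states $x,y$ of the slow nodes do not depend on the bits. This remains true if the output of a supplier is prescribed externally.
2. If a latch has bit 1 and is never reset, then at every time one of its nodes has a ratio less than $\epsilon$ away from the value of the latch.
3. Let $h$ be a height, and let every slow node start at $\nu$ or $\lambda(h)$. If all latches with values outside $[\lambda(h),h-5\epsilon]$ are closed at time $k$, and $k+\bar\tau$ is within the horizon, then $k^*\le k+\bar\tau$.

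*Proof:* (1) The two cycles of a latch have equal states up to the setting time. The packets $v\to u$ and $v'\to u'$ sent then carry equal amounts of $x$ and $y$, and either bit delays exactly one of them. The same holds for $u\to v$ and $u'\to v'$. At all other times, the two cycles have equal delays. Hence the sums $x_u+x_{u'}$ and $x_v+x_{v'}$, together with the slow states, satisfy a closed linear recursion in which the bits do not appear. The same is true for $y$.

(2) The primed cycle never has a delayed packet. At $\theta=\eta=0$, one of its nodes therefore holds $(x,y)=(h,1)$ at each time, where $h$ is the value of the latch. Only finitely many runs need be considered. By continuity, we may fix a small $\theta>0$ such that the claim holds, and slow nodes have positive self-weights, for all $\eta\le\theta$.

(3) First take $\eta=0$. Suppliers then receive mass only from suppliers, so their ratios remain $\nu$. The ratio of a slow node stays between $\nu$ and its initial value.

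In each cycle of a latch of value $h'$, the initial pairs $(h',1)$ and $(\nu,1)$ circulate without splitting. Delaying both keeps them apart. Delaying exactly one brings them to the same node two steps later, and they travel together thereafter. In addition, each latch node receives a positive multiple of $(\nu,1)$ at every step. Its ratio thus lies between $\nu$ and $h'$, and between $\nu$ and $(h'+\nu)/2$ once the latch is closed.

All latch values used are heights or numbers $\lambda(\cdot)$, so these midpoints lie in $[\rho/4,7\rho/8]$. From time $k$ on, every ratio therefore lies in $[\lambda(h),h-5\epsilon]$, an interval of length $\rho-3\epsilon$. All denominators are positive at $\eta=0$. For sufficiently small $\eta>0$, each ratio up to the horizon thus changes by less than $\epsilon$. Hence $M(k+\bar\tau)-m(k+\bar\tau)\le\rho-\epsilon$. ∎

A latch of class $i$ and rank $r$ has value $h_{i,r}$. Unless stated otherwise, it is set at the start of round $ig$ and reset at the start of round $(i+1)g$.

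### B. One Collision on a Known Network

In the first construction, news created at $q$ different times reaches one link simultaneously. The argument looks at the first coordinate in which two inputs differ, as in the acyclic bound for index coding [11].

*Theorem 5.1:* Assume (4), and let $d=\min\{H,\lfloor\sqrt{Hw/(8\beta)}\rfloor\}$.

(a) There is a weighted graph with $2^{O(w)}$ nodes on which every sound informed monitor has lag at least $T(D+d-3)$.

(b) For every integer $t_0\ge0$, there is a network with $2^{O(w)}$ nodes on which the same bound holds for strongly sound informed monitors that also know all initial values. It is witnessed by a run with $k^*\ge t_0T$.

*Proof:* (a) Put $g=\max\{d,1\}$ and $q=\lfloor H/g\rfloor$. Since $q\ge H/(2g)$ and $K>2^{w/4}$,

$$K^q>2^{\beta d}.\tag{5}$$

Take a ring $z_1\to\dots\to z_n\to z_1$ of slow nodes, and write $z_0=z_n$. Let $z_{ig}$ be the reader and supplier of $K$ latches of class $i$, one of each rank. Attach slow *ballast* nodes to $z_{qg+1}$ by links in both directions, so many that they form a fraction at least $1-\epsilon$ of all nodes. Their common initial value will be some $\lambda(h)$, which gives $\mu\le\lambda(h)+\epsilon$. The diameter is at most $n+1=D$. Choose the weights by Lemma 5.1, with horizon $2DT$.

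For $\alpha\in\{1,\dots,K\}^q$, give a latch of class $i$ the bit 1 exactly when its rank is at most $\alpha_i$. Consider the link $e=(z_{qg}\to z_{qg+1})$ through round $qg+d$. By (P):

* the ballast value cannot affect $e$ before round $n>qg+d$;
* no bit can affect $e$ before round $qg+1$;
* omitting a reset cannot affect $e$ before round $qg+g+1>qg+d$.

By Lemma 5.1(1), the consensus variables on $e$ do not depend on $\alpha$. Only the $\beta d$ monitor bits of rounds $qg+1,\dots,qg+d$ can depend on it. By (5), two distinct vectors $\alpha,\alpha'$ produce the same transmissions on $e$ through round $qg+d$.

Let $i$ be the first coordinate in which they differ, say with $\alpha_i<\alpha_i'$. Put $h=h_{i,\alpha'_i}$, and give the ballast the value $\lambda(h)$. Run 0 uses $\alpha$. Run 1 uses $\alpha'$ and omits the reset of the latch of value $h$. The two runs still agree on $e$ through round $qg+d$.

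Consider the arc from $z_{qg+1}$ around the ring to $z_{ig-1}$, together with its attached nodes. Its initial values and delays are the same in both runs, and its only incoming link is $e$. It contains $n-qg+ig-1$ ring nodes. By (P), $z_{ig-1}$ has the same history in both runs before round $ig+n+d$.

In run 1, Lemma 5.1(2) shows that some ratio always exceeds $h-\epsilon\ge\mu+\rho$. By soundness, $z_{ig-1}$ raises no flag before round $ig+n+d$ in run 1, and hence none in run 0.

In run 0, all latches of height at least $h$ are closed at time $igT+2$. Lemma 5.1(3) gives $k^*\le(ig+2)T$. The lag is therefore at least $T(n+d-2)=T(D+d-3)$.

(b) Postpone all setting and reset times, and the horizon, by $t_0$ rounds. Replace the ballast by one latch of value $\lambda(h')$ for each height $h'$, with reader and supplier $z_{qg+1}$. These latches are set at the start of round $t_0$ and are never reset.

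Their bits cannot affect $e$ before round $t_0+n$, so $\alpha$, $\alpha'$ and $h$ can be chosen as before. In both runs, give bit 1 to the new latch of value $\lambda(h)$ and bit 0 to the other new latches. In run 1, Lemma 5.1(2) gives $M-m>h-\lambda(h)-2\epsilon=\rho$ up to the horizon, so no flag is permitted. Lemma 5.1(3) applies to run 0 as before, and the same bound follows. The runs coincide before round $t_0$, so $k^*\ge t_0T$. ∎

### C. Repeated Collisions on an Unknown Network

If $\beta+1$ bits of news reach a node together, one of them must wait a round. The monitor chooses which one, and it could favor news that has already waited. It could also discard news that is superseded by a higher latch of the same class. The next construction overcomes both possibilities.

Fix an anonymous monitor. Put $q=\beta+1$ and $g=\lfloor H/(2q)\rfloor$, and suppose that $g\ge1$.

A *feeder* of class $i$ consists of one latch of class $i$ followed by a directed path of $3H-ig$ slow nodes. The first of these is the reader. The last, called the *fork*, has two out-links.

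A *tree* is either a feeder, rooted at its fork, or is formed from at most $q$ disjoint trees by linking their roots to a new slow root with one out-link. The heads of unused links will be chosen later. In the trees below, every fork is within distance $2H$ of the root, so their size is bounded by a number $N_1$ that is independent of the monitor.

All completed networks have exactly $N=(2N_1+n)/\epsilon$ nodes. They contain a *spine* $z_1\to\dots\to z_n$ of slow nodes. The *hub* $z_n$ has a link to every other node and is the only supplier. Links from outside the spine enter it only at $z_1,\dots,z_{5H}$. Fix a convention for numbering in-links, so that copies of a node are numbered alike. Choose $\theta$ and $\eta$ by Lemma 5.1 for this finite family, with horizon $2DT$.

Since $n\ge10H$, (P) shows that the hub's transmissions before round $5H$ are the same in all these networks and runs. We may therefore speak of the transmissions of a tree before round $5H$ without specifying its completion.

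*Definition 5:* (Secret) A secret of class $i$, rank $r$, time $t\le5H$ and gain $d$ consists of a tree, a latch $\Lambda$ in it of class $i$ and rank $r$, and two assignments $\omega^0,\omega^1$ of bits to its latches, such that:

* (S1) the root transmits the same packets before round $t$ under both assignments;
* (S2) $\omega^0(\Lambda)=0$ and $\omega^1(\Lambda)=1$, and the assignments agree on all other latches of class at most $i$;
* (S3) every other latch of class $i$ has rank less than $r$;
* (S4) the distance from $\Lambda$ to the root is $t-ig-d$, and every fork is within distance $t-3H$ of the root.

By (P), a feeder is a secret of time $3H$ and gain 0. A secret with $t<5H$ can be *extended* by adding one node after its root. This increases its time by one and preserves its gain.

*Lemma 5.2:* For $i=1,\dots,q$, let $S_i$ be a secret of class $i$, rank $r_i$ and gain $d_i$, all with the same time $t\le5H-2$. Suppose that, for $j\ne i$, all latches of class $i$ in $S_j$ have rank less than $r_i$. Link the $q$ roots to a new root. For some $i$, the resulting tree carries a secret of class $i$, rank $r_i$, time $t+2$ and gain $d_i+1$.

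*Proof:* Choose one of the two assignments independently in each tree. By (S1) and (P), all $2^q$ choices give the same transmissions from the new root through round $t$. By Lemma 5.1(1), its transmissions in round $t+1$ can differ only in their $\beta<q$ monitor bits. Two distinct choices therefore agree before round $t+2$.

Let $i$ be the first tree in which these choices differ, and label them 0 and 1 according to the assignment used in $S_i$. They agree in $S_j$ for $j<i$. In $S_j$ with $j>i$, they differ only on latches of class at least $j$. This proves (S2), and the hypothesis on ranks gives (S3). All distances to the root grow by one while the time grows by two, which gives (S4). ∎

We say that this merge *selects* $i$.

*Lemma 5.3:* There is a secret of gain $g$.

*Proof:* For $R\in\{1,\dots,H\}^q$, define

$$\operatorname{lev}(R)=\Big(\sum_jR_j\Big)\bmod H,\qquad r_j(R)=H+1+\operatorname{lev}(R)-R_j.$$

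These ranks lie in $\{1,\dots,2H-1\}$. By induction on $\sum_jR_j$, we construct secrets $S_i(R)$ of class $i$, rank $r_i(R)$ and time $3H+2\operatorname{lev}(R)$. They will have the property that every latch of class $j\ne i$ has rank less than $r_j(R)$. Lemma 5.2 then applies to disjoint copies of $S_1(R),\dots,S_q(R)$. We fix one outcome and call it the merge at $R$.

If $R_i=1$ or $\operatorname{lev}(R)=0$, let $S_i(R)$ be a feeder of rank $r_i(R)$, extended $2\operatorname{lev}(R)$ times.

Otherwise, obtain $R'$ by decreasing $R_i$ by one. Then

$$\operatorname{lev}(R)=\operatorname{lev}(R')+1,\qquad r_i(R)=r_i(R'),\qquad r_j(R)=r_j(R')+1\quad(j\ne i).$$

If the merge at $R'$ selects $i$, let $S_i(R)$ be its outcome. If not, extend $S_i(R')$ twice. In either case, latches of class $j\ne i$ have rank at most $r_j(R')<r_j(R)$, as required.

Now cut each axis-parallel line of the grid just before its point of level zero. This leaves at most $2qH^{q-1}$ segments. Charge each point $R$ to the segment through it in the direction selected at $R$. There are $H^q$ points, so some segment is charged at least $H/(2q)\ge g$ times.

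Along a segment in direction $i$, the gain of $S_i$ starts at zero and increases by one at each charge. The merge at the $g$-th charged point of this segment therefore has gain $g$. ∎

It remains to complete the tree to a network of diameter at most $D$ without giving the secret a faster route. For this we duplicate nodes, as in Angluin's covering argument [12].

*Theorem 5.2:* Under (4), every sound anonymous monitor has lag at least

$$T\Big(D-3+\Big\lfloor\frac{H}{2\beta+2}\Big\rfloor\Big).$$

*Proof:* If $g=0$, the claim follows from Theorem 5.1(a). Otherwise take the secret of Lemma 5.3. Let it have class $i$, time $t$ and distinguished latch $\Lambda$ of value $h$. The distance from $\Lambda$ to the root is $\ell=t-ig-g$, and $\ell\ge3H-ig\ge2H$.

Take two copies of the tree that share only the feeder of $\Lambda$. The fork of that feeder sends one link into each copy. Complete the network as follows:

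* Link both roots to $z_{\ell+1}$.
* Link every other fork, of class $j$ say, to $z_{3H-jg+1}$.
* Bring the number of nodes up to $N$ with slow ballast nodes of value $\lambda(h)$, each linked to $z_1$.

Then $\mu\le\lambda(h)+\epsilon$. Every feeder, spine and ballast node reaches the hub within $n$ links. So does every other tree node, because it is within distance $2H\le\ell$ of a root. The diameter is thus at most $n+1=D$.

Run 0 uses $\omega^0$ in both copies. Run 1 uses $\omega^1$ in both copies and omits the reset of $\Lambda$. The monitor is anonymous, so a fork sends identical packets on its two links, and each copy behaves as the original tree does.

For the moment, supply both runs with the hub's transmissions from run 0, and consider the links entering the spine.

* The roots agree before round $t$ by (S1), since the omitted reset cannot reach them before round $(i+1)g+\ell=t$. A later difference reaches the hub no earlier than round $t+n-\ell=(i+1)g+n$.
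* The ballast nodes agree at all times. By (S2), so do the forks of class at most $i$ that are linked to the spine.
* A fork of class $j>i$ agrees before round $3H$. A later difference on its link to the spine reaches the hub no earlier than round $jg+n\ge(i+1)g+n$.

The hub thus receives the same packets before round $(i+1)g+n$. By induction on time, its history before that round is the same in the two actual runs.

In run 1, some ratio always exceeds $h-\epsilon\ge\mu+\rho$, so the hub raises no flag before that round in either run. In run 0, (S2), (S3) and the resets of the earlier classes close every latch of height at least $h$ by time $igT+2$. Lemma 5.1(3) gives $k^*\le(ig+2)T$. The lag is therefore at least $T(n+g-2)=T(D+g-3)$. ∎

*Corollary 5.1:* Assume (2) and (4). The least lag $L^*$ of a sound anonymous monitor satisfies

$$D-4+\max\Big\{\frac1{13}\sqrt{\frac{Dw}\beta},\ \frac{D}{80\beta}\Big\}\ \le\ \frac{L^*}{T}\ \le\ D+3+\max\Big\{15\sqrt{\frac{Dw}\beta},\ \frac{120D\log_2w}\beta\Big\}.$$

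*Proof:* We have $H\ge D/20$, so (2) gives $\sqrt{Hw/(8\beta)}\le H$. Now combine Theorems 4.1, 5.1(a) and 5.2. ∎

*Remark 2:* If $\beta w\ge D(\log_2w)^2$, the corollary determines the excess $L^*-DT$ up to constant factors and an additive $O(T)$. For packets carrying two $w$-bit numbers, as max-min consensus requires, it places the excess between orders $\sqrt{DT}+D/w$ and $\sqrt{DT}+D(\log w)/w$, again up to $O(T)$.

## VI. NUMERICAL EXAMPLE

Let $D=100$, $\bar\tau=3$, $w=62$, $\rho=10^{-3}$ and $B=128$, which is the space taken by two 64-bit numbers. The period of the test in [1] is 404 iterations, so its wait can approach 808 iterations.

In Algorithm 1, take $s=g=7$. Then $c=26$, $T'=4$ and $Q=16$, and $Qg=112\ge D+s$. The lanes use 104 bits per packet, which leaves room for the sending time modulo 4. By (3), the lag is at most 456 iterations. By Theorem 5.1(a), no sound monitor can guarantee fewer than 388.

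## VII. CONCLUSIONS

The wait of two network traversals in max-min termination can be reduced asymptotically to one without longer packets. Under (2) and (4), the remaining lag has two unavoidable causes: news from different times can reach a link together, and on an unknown network such collisions can recur along a whole path. The factor $\log w$ in the second term remains open. The lower bounds also leave open what randomized monitors can achieve, and what is possible when the weights are bounded away from zero.
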